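\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\El}{El}
\DeclareMathOperator{\Lin}{Lin}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Result:}}

\title{An Elementary Proof of the Data-Complexity Theorem\\ for Rational Ensemble Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

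\begin{abstract}
\noindent\textbf{Objective:}
Zhang, Hao, Huang, Li, and Cui proved that a fixed formula of Rational Ensemble Logic (QEL) can be
checked on an interval-annotated record of size $N$ with polynomially many arithmetic operations.
We give a simpler, self-contained proof of their theorem, including its explicit exponents.
\textbf{Materials and methods:}
One recursion, based on Fourier--Motzkin elimination, lists the hyperplanes on which a formula can
change its truth value. An induction on dimension finds a rational point in every resulting cell.
\textbf{Results:}
Besides the polynomial bound, we recover the bound $O(N^{2k+1})$ for a fixed formula consisting of
$k\ge1$ quantifiers of one kind and a quantifier-free matrix. If, in addition, every modality has a
closed argument, we recover $O(N^{k+1})$ and lower it to $O(N^k\log N)$. The theorem on finite
evidence sets follows from the same two steps.
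\textbf{Conclusions:}
These results need no translation into first-order arithmetic, no symbolic analysis of the interval
algorithm, and no theorem on constructing hyperplane arrangements.
\end{abstract}

\section{Introduction}\label{sec:intro}

An annotated clinical recording lists the time intervals during which events such as seizures were
observed. Cohort discovery asks which recordings show a given temporal pattern. \citet{qel}
introduced Rational Ensemble Logic (QEL) for writing such patterns. Its formulas shift the current
time, inspect a window ahead of it, and quantify over rational offsets and durations.

Their main result (their Theorem~3) is that a fixed formula can be evaluated exactly with
polynomially many arithmetic operations. It gives explicit exponents for one quantifier block over
a quantifier-free matrix. The exponents rest on their Theorem~2, which reduces a block to a finite
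\emph{evidence set} of rational assignments.

We prove both theorems from two elementary observations. First, a system of bounds on one unknown is
solvable when each lower bound is compatible with each upper bound. This tells us where a formula
can change its truth value. Second, any point can be slid along a coordinate axis until it first
meets one of a given set of hyperplanes, provided one of them crosses that axis. A small step back
returns it to its original cell. This tells us how to sample all cells.

\subsection{Contributions}

The two theorems belong to \citet{qel}, and both observations are classical
(Section~\ref{subsec:related}). The contribution is the proof. Throughout, the formula is fixed
and time counts arithmetic operations and comparisons on rationals.

\begin{description}
\item[C1 (One recursion).] A single list of affine functions serves for arbitrary formulas,
quantifier-free formulas, and quantifier-free formulas whose modalities have closed arguments. Its
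polynomial, quadratic, and linear size in these three cases can be read from its definition
(Propositions~\ref{prop:walls} and~\ref{prop:count}).
\item[C2 (Direct sampling).] One short induction counts the cells and produces their rational
representatives (Lemma~\ref{lem:sample}). It replaces the arrangement algorithm cited in the
original proof.
\item[C3 (Complexity).] We obtain all the bounds of the two theorems
(Theorems~\ref{thm:evidence} and~\ref{thm:main}). In the last of the three cases, binary search
lowers $O(N^{k+1})$ to $O(N^k\log N)$ (Corollary~\ref{cor:log}).
\end{description}

\subsection{Organization}

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:logic} fixes the logic.
Section~\ref{sec:walls} constructs evidence sets, which Section~\ref{sec:mc} uses for model
checking. Section~\ref{sec:application} works through a seizure query, and
Section~\ref{sec:conclusion} concludes. The Appendix deduces the theorems from the lemmas and
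propositions and matches them to their original wording.

\section{Background}\label{sec:background}

\subsection{Linear Arithmetic and Temporal Monitoring}\label{subsec:related}

\emph{Elimination.} Pairing lower and upper bounds is Fourier--Motzkin elimination
\citep[Section~12.2]{schrijver}. \citet{strichman} applies it to the atoms of a Boolean formula.
Projecting a family of functions and then deciding quantifiers on sample points is the plan of
cylindrical decomposition \citep{collins}.

\emph{Test points.} \citet{fr} and \citet{weispfenning} replace a linear quantifier by finitely
many test terms. \citet{lw} use roots perturbed by an infinitesimal, and \citet{ksd} convert the
resulting answers to standard numbers. Lemma~\ref{lem:sample} is a numerical form of this method.
\citet{ws} use the same recursion, restricting to a hyperplane and stepping off it, to sample a
random chamber. In our setting the hyperplanes have boundedly many directions, so one sort finds a
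step size for all the points at once.

\emph{Databases and signals.} \citet{pvv} show that quantifiers in linear queries on finite
structures can be confined to the stored values. \citet{sfo} monitor a first-order logic of signals
in polynomial time for a fixed number of quantifiers and function symbols. A polynomial bound for
QEL is thus to be expected from general methods, but the exponents $2k+1$ and $k+1$ require an
argument about windows. Evaluating a temporal formula on interval lists, as in
Lemma~\ref{lem:support}, is the method of \citet{mn}, also used by \citet{qel}.

\subsection{Earlier Work on Ensemble Logic}

Ensemble logic originates with \citet{tel}, and \citet{dz} study it over discrete time. The proof
of \citet{qel} is the only one we know of the full rational-time theorem.
Table~\ref{tab:compare} compares it with ours. Their left and right shift forms correspond to our
lower and upper bounds.

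\begin{table}[ht]
\caption{The steps of the two proofs.}\label{tab:compare}
\centering\small
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.27\textwidth}@{}}
\toprule
\textbf{Task} & \textbf{\citet{qel}} & \textbf{This paper}\\
\midrule
Arbitrary formulas & Translation to ordered groups, then quantifier elimination
 & Propositions~\ref{prop:walls} and~\ref{prop:count}\\
Quadratic bound & Shift forms, an endpoint lemma, and a comparison of two symbolic runs of the
 interval algorithm & The same propositions\\
Linear bound & A separate analysis of window tests & The same propositions\\
Absolute values & Auxiliary variables and extra hyperplanes
 & A radius is a maximum of affine functions\\
Counting and sampling cells & Face bounds and arrangement construction cited from
 \citet{edelsbrunner} & Lemma~\ref{lem:sample}, proved here\\
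Testing one sample & Interval lists & Interval lists\\
\bottomrule
\end{tabularx}
\end{table}

\section{Rational Ensemble Logic}\label{sec:logic}

\subsection{Syntax}

Each variable has one of the domains $\Q$, $\Q_{>0}$, and $\Q\setminus\{0\}$. An assignment
respecting these domains is \emph{admissible}. A \emph{point-term} $u$ is a sum of variables and
rational constants. A \emph{radius} $t$ is a sum of positive rational constants, variables with
domain $\Q_{>0}$, and absolute values $|u|$. It must be positive under every admissible assignment.
Let $\Lin t$ be the finite set of affine functions obtained by replacing each $|u|$ by $u$ or $-u$.
Then
\begin{equation}\label{eq:max}
t=\max\Lin t .
\end{equation}
Formulas are generated from labels $p$ by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi_u\mid\Diamond_t\varphi
\mid\exists x\,\varphi .
\]
We treat $\vee$, $\Box_t=\neg\Diamond_t\neg$, and $\forall x=\neg\exists x\neg$ as abbreviations.
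A formula is \emph{closed} if no variable is free in it. We call it \emph{flat} if it is
quantifier-free and every modality has a closed argument. The radii of the outermost modalities of
a flat formula may contain variables.

\subsection{Semantics}

A \emph{record} $\varepsilon$, or labeled interval ensemble, gives each label finitely many
disjoint intervals of $\Q$. Endpoints are rational or infinite, and a finite endpoint may be
included or excluded. Let $N$ be the number of stored endpoints plus $2$.

\begin{definition}[Satisfaction]
Fix a record. For $r\in\Q$ and closed formulas, the connectives are classical and
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
r\models p & r\text{ lies in an interval of }\varepsilon(p);\\
r\models\varphi_u & r+u\models\varphi;\\
r\models\Diamond_t\varphi & z\models\varphi\text{ for some rational }z\in[r,r+t);\\
r\models\exists x\,\varphi & r\models\varphi[x\mapsto a]\text{ for some }a\text{ in the domain of }x.
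\end{array}
\]
The \emph{support} of $\varphi$ is $\{r\in\Q\mid r\models\varphi\}$.
\end{definition}

We reserve a fresh variable $y$, with domain $\Q$, for the evaluation point. All affine functions
have rational coefficients. Implied constants may depend on the formula, but not on the values of
its numerical constants.

\section{Walls and Evidence Sets}\label{sec:walls}

\subsection{The Walls of a Formula}

Let $H$ be a finite list of affine functions. An \emph{$H$-condition} is an inequality $h>0$ or
$h\ge0$ with $h\in H$. Given a variable $z$, scale each member of $H$ by a positive number so that
its coefficient of $z$ is $1$, $-1$, or $0$. This splits $H$ into lists $H_z^+$, $H_z^-$, and
$H_z^0$. The first gives lower bounds on $z$ and the second gives upper bounds. With
$A+B=\{f+g\mid f\in A,\ g\in B\}$, put
\[
\El_zH:=H_z^0\cup(H_z^++H_z^-).
\]
No member of this list involves $z$.

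\begin{lemma}[Fourier--Motzkin]\label{lem:fm}
Finitely many lower and upper bounds on $z$ have a common rational solution iff each pair of one
lower and one upper bound does. For the bounds given by $h=z-a$ and $h'=b-z$, this means
$h+h'\ge0$ if both are weak, and $h+h'>0$ otherwise.
\end{lemma}

\begin{proof}
The rays defined by bounds of one kind are nonempty and nested, so only the smallest of each kind
matters. A pair has the solution $(a+b)/2$ if $a<b$, has none if $a>b$, and for $a=b$ has one
exactly when both bounds are weak.
\end{proof}

\begin{definition}[Walls]\label{def:walls}
The \emph{walls} $W(\varphi)$ are affine functions of $y$ and the free variables of $\varphi$. The
list $W(p)$ contains $y-a$ for each finite left endpoint $a$ of $\varepsilon(p)$, and $b-y$ for
each finite right endpoint $b$. Writing $W$ for $W(\varphi)$, set
\begin{align*}
W(\neg\varphi)&=-W, &
W(\varphi\wedge\varphi')&=W\cup W(\varphi'),\\
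W(\varphi_u)&=W[y\mapsto y+u], &
W(\exists x\,\varphi)&=\El_x(W\cup\{x,-x\}),
\end{align*}
\[
W(\Diamond_t\varphi)=\El_yW\ \cup\ W_y^-\ \cup\ (W_y^++\Lin t).
\]
Constant functions are discarded at every step.
\end{definition}

\begin{proposition}[Walls determine truth]\label{prop:walls}
On admissible assignments, $y\models\varphi[\bx]$ is equivalent to a combination of
$W(\varphi)$-conditions formed with $\wedge$, $\vee$, true, and false.
\end{proposition}

\begin{proof}
We use induction on $\varphi$. Discarding constants is harmless, because a condition on a constant
is true or false. Atoms, conjunction, and displacement are immediate. Negation follows from
De~Morgan's laws, since it turns $h>0$ into $-h\ge0$ and $h\ge0$ into $-h>0$.

For $\exists x\,\varphi$, conjoin the combination for $\varphi$ with the domain condition of $x$,
which is true, $x>0$, or $x>0\vee-x>0$. Expand into a disjunction of conjunctions and apply
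Lemma~\ref{lem:fm} to each conjunction.

For $\Diamond_t\varphi$, it again suffices to treat one conjunction of $W$-conditions. We ask
whether it holds at some time $z$ with $y\le z<y+t$. Conditions from $W_y^0$ do not depend on the
time and are kept. Lemma~\ref{lem:fm} leaves four kinds of pairs.
\begin{enumerate}
\item A lower and an upper bound of the conjunction give a condition on a member of
$W_y^++W_y^-$.
\item The bound $y\le z$ and an upper bound $h\in W_y^-$ give the same condition on $h$, now at
time $y$.
\item A lower bound $h\in W_y^+$ and the bound $z<y+t$ give $h+t>0$ at time $y$. By
\eqref{eq:max}, this is the disjunction of $h+\tau>0$ over $\tau\in\Lin t$.
\item The bounds $y\le z$ and $z<y+t$ are compatible, since $t>0$.\qedhere
\end{enumerate}
\end{proof}

Only the walls are ever computed, so the size of the expansions in this proof does not matter.

\begin{proposition}[Number of walls]\label{prop:count}
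For fixed $\varphi$, the linear parts of the walls lie in a finite set independent of the record
and of the constants in $\varphi$. The length of $W(\varphi)$ and the time to list it are
polynomial in $N$. Both are $O(N^2)$ if $\varphi$ is quantifier-free, and $O(N)$ if it is flat.
\end{proposition}

\begin{proof}
An atom has $O(N)$ walls, with linear parts $\pm y$. In each rule the new linear parts are
determined by the old ones, and the length is at most squared, up to a constant factor. This proves
the assertions for arbitrary $\varphi$.

Without quantifiers, the only operation that can increase a length by more than a constant factor
is $W_y^++W_y^-$. Its inputs involve $y$, its outputs do not, and no rule puts $y$ back into a
wall. Hence every subformula has $O(N)$ walls involving $y$ and $O(N^2)$ others. If $\varphi$ is
flat, the inputs of this operation involve no variable except $y$. Its outputs are then constants,
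and it can be skipped.
\end{proof}

\subsection{Sampling and Evidence Sets}

Two points of $\Q^n$ lie in the same \emph{cell} of $H$ if every $h\in H$ has the same sign
($-$, $0$, or $+$) at both. Cells of every dimension are included. A \emph{sample} for $H$ is a
finite set meeting every cell.

\begin{lemma}[Sampling]\label{lem:sample}
A list $H$ of $m$ affine functions on $\Q^n$ has a computable sample of size at most $(3m+3)^n$.
If $n\ge1$ is fixed and the linear parts lie in a fixed finite set, a sample with exactly one point
per cell can be found in time $O(M^n\log M)$, where $M=m+2$.
\end{lemma}

\begin{proof}
For $n=0$ take the only point. For $n\ge1$, let $\be$ be the last unit vector, and add the last
coordinate function to $H$. Call $g\in H$ \emph{transverse} if it is not constant in direction
$\be$. Then the first $n-1$ coordinates identify $\{g=0\}$ with $\Q^{n-1}$. By induction, take a
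sample in this hyperplane for the other $m$ functions. Let $P$ be the union of these samples over
all transverse $g$. Choose a rational $\delta>0$ so small that moving a point of $P$ by
$\pm\delta\be$ changes no nonzero sign, and put
\[
F=\{\bp+\sigma\delta\be\mid\bp\in P,\ \sigma\in\{-1,0,1\}\}.
\]
Then $|F|\le3(m+1)(3m+3)^{n-1}$.

\emph{Every cell is met.} Given $\ba$, let $\bb$ be a nearest point of the line $\ba+\Q\be$ at
which a transverse function vanishes. The added coordinate ensures that there is one. Write
$\ba=\bb+\sigma\lambda\be$ with $\lambda>0$ and $\sigma\in\{-1,0,1\}$. Take $\bp\in P$ in the cell
of $\bb$, and let $h\in H$. If $h(\bb)\ne0$, then $h$ has no zero on the segment from $\ba$ to
$\bb$, so it has one sign at $\ba$, $\bb$, $\bp$, and $\bp+\sigma\delta\be$. If $h(\bb)=0$, then
$h(\bp)=0$, and both $h(\ba)$ and $h(\bp+\sigma\delta\be)$ have the sign of $\sigma$ times the
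slope of $h$ along $\be$. Thus $\bp+\sigma\delta\be$ lies in the cell of $\ba$.

\emph{Time.} Write each function as $\ell-c$ with $\ell$ linear. Sort the constants $c$ together
with the values $\ell(\bp)$ for $\bp\in P$. With boundedly many $\ell$, these are $O(M^n)$ numbers.
If $\gamma$ is their least positive gap, or $1$ if there is none, we may take
$\delta=\gamma/(1+\max_\ell|\ell(\be)|)$. Restriction to a hyperplane again gives linear parts from
a fixed finite set. For $n=1$, the set $P$ is just the list of roots, so the time is
$T_1=O(M\log M)$. For $n\ge2$,
\[
T_n\le M\bigl(T_{n-1}+O(M)\bigr)+O(M^n\log M)=O(M^n\log M).
\]
Finally, a cell of the original list is specified by the position of each $\ell$-value among the
constants that accompany $\ell$. Find these positions by binary search, sort $F$ by them, and
remove repetitions.
\end{proof}

For a formula $\varphi[\bx]$ with $\bx=(x^1,\dots,x^n)$ and a reference point $q$, put
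\[
H(\varphi,q):=W(\varphi)[y\mapsto q]\ \cup\ \{x^i\mid\text{the domain of $x^i$ is not }\Q\}.
\]

\begin{theorem}[Finite evidence sets; Theorem~2 of \citealp{qel}]\label{thm:evidence}
Let $m$ be the number of hyperplanes defined by the nonconstant members of $H(\varphi,q)$. From
$\varepsilon$, $q$, and $\varphi$ one can compute a set $F\subseteq\Q^n$ consisting of one point
from each admissible cell of $H(\varphi,q)$. It satisfies $|F|\le(3m+3)^n$ and
\begin{align*}
q\models\exists\bx\,\varphi&\iff q\models\varphi[\ba]\text{ for some }\ba\in F,\\
q\models\forall\bx\,\varphi&\iff q\models\varphi[\ba]\text{ for every }\ba\in F.
\end{align*}
For fixed $\varphi$, the number $m$ is polynomial in $N$. It is $O(N^2)$ if $\varphi$ is
quantifier-free and $O(N)$ if $\varphi$ is flat. In these bounds, $N$ may be replaced by one plus
the number of distinct finite endpoints of the labels in $\varphi$.
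\end{theorem}

\begin{proof}
See Appendix~\ref{app:evidence}.
\end{proof}

\section{Model-Checking Algorithm}\label{sec:mc}

A quantifier-free instance is evaluated on sorted lists of intervals.

\begin{lemma}[Support evaluation]\label{lem:support}
Fix a quantifier-free $\chi[\bx]$. After $O(N\log N)$ preprocessing of the record, the sorted list
of maximal intervals of the support of $\chi[\ba]$ can be computed in time $O(N)$ for each
admissible $\ba$.
\end{lemma}

\begin{proof}
Sort and merge the intervals of each label once. Then work upward through $\chi$, recording
whether each endpoint is included. Negation takes the gaps of a list and adds at most one interval.
Conjunction intersects two lists in one pass and yields at most the sum of their lengths.
Displacement subtracts $u$ from all endpoints. By Lemma~\ref{lem:fm}, $\Diamond_t$ replaces each
left endpoint $a$ by the excluded endpoint $a-t$ and keeps each right endpoint. The list stays
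sorted, so one pass merges it. There are boundedly many steps, each on lists of length $O(N)$.
\end{proof}

Arbitrary formulas are handled by Algorithm~\ref{alg:check}. It follows the definition of
satisfaction, with each infinite search replaced by a one-dimensional sample from
Lemma~\ref{lem:sample}.

\begin{algorithm}[ht]
\caption{$\textsc{Check}(\psi,r)$}\label{alg:check}
\begin{algorithmic}[1]
\REQUIRE A record $\varepsilon$, a closed formula $\psi$, and $r\in\Q$
\ENSURE The truth value of $r\models\psi$
\STATE If $\psi=p$, return whether $r$ lies in an interval of $\varepsilon(p)$.
\STATE If $\psi$ is a negation or a conjunction, check its parts at $r$ and combine the answers.
\STATE If $\psi=\theta_u$, return $\textsc{Check}(\theta,r+u)$.
\STATE If $\psi=\exists x\,\theta$, sample $H(\theta,r)$. Return whether
$\textsc{Check}(\theta[x\mapsto a],r)$ accepts for some admissible sample point $a$.
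\STATE If $\psi=\Diamond_t\theta$, sample $W(\theta)\cup\{y-r,\ y-r-t\}$. Return whether
$\textsc{Check}(\theta,z)$ accepts for some sample point $z\in[r,r+t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

\begin{theorem}[Correctness and data complexity; Theorem~3 of \citealp{qel}]\label{thm:main}
Fix a closed formula $\psi$. The input is a record of size $N$ and a point $q\in\Q$, and rational
arithmetic and comparison have unit cost.
\begin{enumerate}
\item Algorithm~\ref{alg:check} decides $q\models\psi$ in time polynomial in $N$.
\item Suppose that $\psi$ is $\exists\bx\,\chi$ or $\forall\bx\,\chi$, with $k\ge1$ variables and
$\chi$ quantifier-free. Support evaluation of $\chi$ on its evidence set decides $q\models\psi$,
and supplies a rational witness when an existential $\psi$ holds. The total time is
$O(N^{2k+1})$, and $O(N^{k+1})$ if $\chi$ is flat.
\end{enumerate}
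These bounds also hold for checking every record of a database, with $N$ the sum of the record
sizes.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:log}
In part~2 of Theorem~\ref{thm:main}, if $\chi$ is flat, then $q\models\psi$ can be decided in time
$O(N^k\log N)$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:count} and Lemma~\ref{lem:sample}, the $O(N^k)$ evidence points are found
within this time. Use Lemma~\ref{lem:support} once to compute the supports of the atoms and of the
closed modal arguments. The truth of $\chi[\ba]$ at $q$ is a Boolean combination of boundedly many
tests of whether a point or a window meets one of these supports. Each test is a binary search.
\end{proof}

\section{Application in Cohort Discovery}\label{sec:application}

\citet{qel} specify EEG suppression after a tonic--clonic seizure by
$\exists x\,\exists a\,\exists b\,\exists c\,\chi$, where $a,b,c$ have domain $\Q_{>0}$ and
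\[
\chi=[\,\Box_{a+b}S\wedge\Diamond_aT\wedge(\Diamond_bC)_a\wedge(\Box_cP)_{a+b}\,]_x .
\]
Their illustrative record has $S=[10,80)$, $T=[10,30)$, $C=[30,80)$, and $P=[80,120)$. At $q=0$,
Definition~\ref{def:walls} gives the following walls.
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
S & T & C & P\\ \hline
x-10 & x+a-10 & x+a+b-30 & x+a+b-80\\
80-x-a-b & 30-x & 80-x-a & 120-x-a-b-c
\end{array}
\]
The matrix is flat, so Corollary~\ref{cor:log} decides this query on any record in time
$O(N^4\log N)$, compared with the bound $O(N^5)$ of Theorem~\ref{thm:main}.

The steps $\pm\delta\be$ of Lemma~\ref{lem:sample} are needed here. As \citet{qel} observe, a search
confined to endpoints fails for $S=T=C=[0,1]$ and $P=[1,2]$. Every witness at $q=0$ then has
$0<x+a<1$.

\section{Conclusion}\label{sec:conclusion}

The exponents for a fixed block of $k$ quantifiers have a short explanation. Pairing the $O(N)$
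walls that move with the evaluation time produces walls that no longer move, and later windows
never pair these again. A quantifier-free matrix therefore has $O(N^2)$ walls at any modal depth.
Sampling chooses one wall for each of the $k$ variables, and testing a sample costs $O(N)$. The
implied constants grow with the formula, and we do not claim that the running times are optimal.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:evidence}}\label{app:evidence}

The signs of the restricted variables determine admissibility, so each cell of $H(\varphi,q)$ is
wholly admissible or wholly inadmissible. By Proposition~\ref{prop:walls}, the truth of $\varphi$
at $q$ is constant on each admissible cell. Take one point per cell by Lemma~\ref{lem:sample}, and
keep the admissible ones. Both equivalences follow. Applying the lemma with one function per
hyperplane bounds the number of cells by $(3m+3)^n$. The bounds on $m$ are those of
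Proposition~\ref{prop:count}. Repeated endpoints give repeated walls, so only distinct endpoints of
labels in $\varphi$ need be counted.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part 1.} Lines 1--3 are clauses of the semantics. In lines 4 and~5, membership in the range
being searched is constant on each cell. On cells within that range, so is the truth of $\theta$,
by Proposition~\ref{prop:walls}. Correctness follows by induction. Every call concerns a
subformula of $\psi$ with constants substituted for its free variables. By
Proposition~\ref{prop:count} and Lemma~\ref{lem:sample}, it does polynomial work and makes
polynomially many calls. The depth is bounded by the size of $\psi$.

\emph{Part 2.} Correctness follows from Theorem~\ref{thm:evidence} and Lemma~\ref{lem:support},
and any satisfying evidence point is a witness. Put $d=1$ if $\chi$ is flat and $d=2$ otherwise.
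Proposition~\ref{prop:count} lists $H(\chi,q)$ in time $O(N^d)$. Lemma~\ref{lem:sample} finds
$O(N^{dk})$ points in time $O(N^{dk}\log N)$, and Lemma~\ref{lem:support} tests each in time
$O(N)$. Including preprocessing, the total is $O(N^{dk+1})$.

\emph{Databases.} Sum over the records, using $\sum_iN_i^c\le(\sum_iN_i)^c$ for $c\ge1$.\qed

\subsection{Relation to the Original Formulation}

\citet{qel} word their theorems in terms of a particular family of hyperplanes and a symbolic
procedure. The proofs above use neither. We check that the statements also hold in that form.

\emph{Their hyperplanes.} They attach sets $\Lambda_L$ and $\Lambda_R$ of shift forms to each
quantifier-free formula. Both are $\{0\}$ for an atom. Negation exchanges them, binary connectives
take unions, and displacement adds $u$ to both. The operator $\Diamond_t$ adds $t$ to $\Lambda_L$,
and $\Box_t$ adds $t$ to $\Lambda_R$. Absolute values are expanded with all signs. For endpoints
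$e,e'$, their family (A.1) contains the hyperplanes $\ell=e-q$ for forms of the whole formula, the
hyperplanes $\ell-\ell'=e-e'$ for forms of a common subformula, and boundedly many hyperplanes for
domains and absolute values. The second group is omitted for flat formulas.

Comparing these rules with Definition~\ref{def:walls}, each wall involving $y$ is $y+\ell-e$ with
$\ell\in\Lambda_L$, or $e-\ell-y$ with $\ell\in\Lambda_R$. Any other wall is, up to sign, the sum of
two such walls of one subformula, and flat formulas have no other walls. Their family therefore
contains our hyperplanes, and its cells refine ours. It also has $O(N^d)$ members and boundedly
many linear parts. So Theorem~\ref{thm:evidence} for quantifier-free formulas and part~2 of
Theorem~\ref{thm:main} hold with their family, by the same proofs. Lemma~\ref{lem:sample} carries
out the cell-sampling steps of their Algorithm~3.

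\emph{Their symbolic procedure.} Their Algorithm~2 substitutes test terms where our
Algorithm~\ref{alg:check} substitutes numbers. For completeness we recall its analysis, which is
theirs and follows \citet{fr}. Writing out the satisfaction clauses gives a sentence of linear
arithmetic of length $O(N)$ with boundedly many quantifiers. Let $b_i$ be the roots in $z$ of the
atoms under an innermost quantifier on $z$. If there are none, delete the quantifier. Otherwise the
terms $(b_i+b_j)/2$ and $b_i\pm1$ meet every cell of the $z$-line, for all values of the other
variables. Replacing the quantifier by a disjunction or conjunction over these terms preserves
truth and at most cubes the length, up to a constant factor. This happens boundedly many times.

\end{document}
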